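# STRIP-ZNE: The Exact Sampling Exponent of Zero-Noise Extrapolation

Claude

*Autonomous unpublished manuscript*

## Abstract

Zero-noise extrapolation (ZNE) estimates the ideal output of a quantum circuit from runs at amplified noise. It needs no noise model, but it pays for lower bias with higher variance. We determine the best possible trade-off. For Markovian noise of total fault rate $\mu$, we find the minimax error of $n$-shot ZNE up to a power of $\ln n$, uniformly in $\mu$. There is a sharp threshold at $n=e^{(\pi^2+o(1))\mu}$. Below it, even protocols with adaptive amplification and collective measurements can fail to distinguish orthogonal ideal outputs. Above it, the error exponent is the tail of the semicircle law, and a closed-form rule, STRIP-ZNE, attains it. For ZNE the lower bound already holds under local depolarizing noise. In the worst case, ZNE is therefore exponentially more expensive than probabilistic error cancellation, whose overhead is $e^{4\mu}$. We also show that ZNE with odd integer scale factors is consistent exactly when $\mu<\pi/2$, and we determine the optimal hardware error floor of quantum federated learning with a fixed number of parameters.

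## 1 Introduction

Hardware noise biases the expectation values measured on a quantum processor, including the gradients used to train quantum models. Zero-noise extrapolation (ZNE) [1, 2] is one of the most widely used remedies. It runs the circuit at increased noise and extrapolates back to zero. The main alternative, probabilistic error cancellation (PEC) [1, 3], must first learn the noise. ZNE skips this step, which is attractive when many different devices cooperate.

Ngo, Nguyen, Xing and Thai [4] recently built their quantum federated learning (QFL) method Q-ANCHOR on ZNE. Their analysis reduces a hardware error floor $U_q^2$ to $U_q^2/\kappa_b^2$, while the shot variance grows by a factor $\kappa_v$. Both $\kappa_b$ and $\kappa_v$ are assumed properties of the extrapolator. The value of such a guarantee depends on a basic question: *how many shots does it take to remove hardware bias by amplifying the noise?* Upper bounds are known for particular extrapolation rules [5, 6], and lower bounds are known for error mitigation in general [7–10]. To our knowledge, they determine neither the optimal exponent nor an optimal rule.

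We determine both. Let $\mu$ be the fault rate of the circuit, which for Pauli noise is the expected number of faults per run. Up to a power of $\ln n$, the best worst-case error achievable with $n$ shots is

$$
\varepsilon_\mu(n)=
\begin{cases}
1, & n\le e^{\pi^2\mu},\\[2pt]
n^{-\alpha},\quad \alpha=\dfrac2\pi\displaystyle\int_{\pi\sqrt{\mu/\ln n}}^{1}\sqrt{1-u^2}\,du, & n> e^{\pi^2\mu}.
\end{cases}
\tag{1}
$$

**Contributions.**

**(i) A lower bound for every amplification protocol.** No protocol that relies only on noise amplification has error below $\varepsilon_\mu(n)/(80\ln^4 n)$, even with quantum memory and access to the full output states. With $e^{\gamma\mu}$ shots and $\gamma<\pi^2$, it is asymptotically no better than ignoring the data (Theorem 1).

**(ii) An exponential separation between ZNE and PEC.** For ZNE, the same threshold holds on one layer of local depolarizing noise. There PEC has exponent at most $4$, while ZNE has exponent $\pi^2$ (Theorem 2).

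**(iii) An optimal rule in closed form.** STRIP-ZNE is linear and non-adaptive. Its error is at most $\varepsilon_\mu(n)$ for every circuit and every Markovian noise of fault rate at most $\mu$ (Theorem 3).

**(iv) Consequences for folding and federated learning.** Odd integer scale factors suffice if and only if $\mu<\pi/2$ (Theorem 4). For a fixed number of parameters, the optimal error floor of QFL is $\varepsilon_\mu(n)^2$ up to a power of $\ln n$ (Theorem 5).

## 2 Preliminaries

This section introduces the noise model, the two mitigation methods, and the function that governs our bounds.

### 2.1 Noisy Circuits and the Fault Rate

A *device* consists of a finite-dimensional input state $\rho$, an observable $O$ with $\|O\|\le1$, and layers $j=1,\dots,D$. Layer $j$ has an ideal Hamiltonian $H_j$ and a dissipator

$$
\mathcal L_j(\xi)=\sum_k V_{jk}\xi V_{jk}^\dagger-\tfrac12\{G_j,\xi\},\qquad G_j=\sum_kV_{jk}^\dagger V_{jk}.
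$$

At noise scale $\lambda$, the output state and the *response* are

$$
\rho(\lambda)=e^{-i[H_D,\cdot]+\lambda\mathcal L_D}\cdots e^{-i[H_1,\cdot]+\lambda\mathcal L_1}(\rho),
\qquad E(\lambda)=\operatorname{Tr}\,O\rho(\lambda).
$$

The native noise level is $\lambda=1$, and the target is $E(0)$. The *fault rate* is $\sum_j\|G_j\|$. The model covers noise during or between gates, including depolarization, amplitude damping, leakage and spatially correlated faults.

### 2.2 Extrapolation and Cancellation

ZNE estimates $E(0)$ from measurements of $E(\lambda)$ at scales $\lambda\ge1$. Richardson extrapolation, least squares and exponential fits are all of this form.

PEC inverts known noise. Suppose that the noise acts between gates and that each jump operator is $\sqrt g\,P$ for a Pauli operator $P$. The inverse of the corresponding channel is $\xi\mapsto\frac{1+e^{2g}}2\xi+\frac{1-e^{2g}}2P\xi P$, whose coefficients have absolute sum $e^{2g}$. Sampling these terms gives an unbiased estimator with root-mean-square error at most $e^{2\mu}/\sqrt n$ [1, 3]. Its sampling overhead is thus $e^{4\mu}$.

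### 2.3 The Rate Function

For $\mu>0$ and $L\ge0$, define

$$
\ell(\mu,L)=\max_{0\le\theta<\pi/2}\Big(\frac{L\theta}{\pi}-\pi\mu\tan\theta\Big),
\qquad \varepsilon_\mu(n)=e^{-\ell(\mu,\ln n)}.
\tag{2}
$$

If $L\le\pi^2\mu$, the maximum is $0$. Otherwise it is attained at $\cos\theta=\pi\sqrt{\mu/L}$ and equals $L(\theta-\sin\theta\cos\theta)/\pi$. This gives (1).

## 3 Related Works

**Analysis of ZNE.** Cai [5] uses a Poisson model for the number of faults and computes the overhead of an exponentially weighted Richardson rule. The closest upper bound is due to Mohammadipour and Li [6], who pose the sample complexity question for Lindblad noise. Under a weak-noise condition, they show that Chebyshev nodes in $[1,B]$ reach accuracy $\epsilon$ with $O(\epsilon^{-2-4\log\kappa})$ samples, where $\kappa=(\sqrt B+1)/(\sqrt B-1)$. Kumar [11] treats ZNE as optimal recovery over responses of bounded curvature and finds an error floor that no number of shots removes. Responses generated by Lindblad dynamics are entire functions, and our results show that they have no such floor when all scales $\lambda\ge1$ are available.

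**Limits of error mitigation.** Exponential sampling lower bounds are proved in [7–10]. They apply even to protocols that know the noise, so they do not separate ZNE from PEC. ZNE is usually described as the cheaper but biased option [12]. Theorem 2 shows that the cost comparison reverses once the bias must be controlled in the worst case.

**Analytic continuation and statistics.** The duality between linear estimators and two-point lower bounds goes back to Donoho and Liu [13]. Its combination with complex analysis is central to work on population recovery [14, 15], and our lower bound follows that strategy. Our estimator uses Carleman's idea of suppressing an unobserved boundary with an analytic weight [16]. Related stability bounds appear in [17, 18]. The new ingredients here are the change of variables (3), the matching dual estimate, and the quantum devices that realize the hard instances.

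## 4 Zero-Noise Extrapolation under Unknown Noise

We first state the estimation problem. We then give the lower bounds, followed by the rule that attains them.

### 4.1 Problem Setup and Assumptions

**Assumption 1 (Bounded fault rate).** The device has fault rate at most a known number $\mu>0$. Its input state, Hamiltonians and dissipators are not given to the protocol.

**Assumption 2 (Noise amplification).** In each of $n$ shots, the protocol may run the device at any scale $\lambda\ge1$. The choice may be random and may depend on earlier results.

We distinguish two kinds of access.

- A *ZNE protocol* receives from each shot a value $B\in\{-1,1\}$ with mean $E(\lambda)$. It may process these values arbitrarily.
- A *quantum protocol* is told $O$ and receives from each shot a copy of $\rho(\lambda)$. It may store the copies and apply arbitrary joint operations at any time.

A measurement of $O$ can be rounded at random to $\pm1$ without changing its mean, so the second class contains the first. For each class, define the minimax error

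$$
\mathcal R(n,\mu)=\inf_{\text{protocols}}\ \sup_{\text{devices}}\ \big(\mathbb E\,|\widehat E-E(0)|^2\big)^{1/2}.
$$

Then $\mathcal R^{\rm Q}\le\mathcal R^{\rm ZNE}\le1$, where the last bound is attained by always answering $0$.

### 4.2 Limits of Noise Amplification

**Theorem 1 (Lower bound for quantum protocols).**

(a) For all $\mu>0$ and $n\ge8$,
$$\mathcal R^{\rm Q}(n,\mu)\ge\frac{\varepsilon_\mu(n)}{80\ln^4n}.$$

(b) Fix $0<\gamma<\pi^2$. For all large $\mu$ there are two devices with the same observable, orthogonal pure ideal outputs, and $E(0)=\pm1$, on which the outputs of every quantum protocol with $n\le e^{\gamma\mu}$ shots differ by $O_\gamma(1/\mu)$ in total variation. In particular, $\mathcal R^{\rm Q}(n,\mu)=1-o(1)$.

**Theorem 2 (Lower bound under depolarizing noise).** Restrict the devices to a product of Bell pairs, followed by one layer of identical single-qubit depolarizing noise and an arbitrary observable with $\|O\|\le1$.

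(a) For all $\mu>0$ and $n\ge8$, every ZNE protocol has error at least $\varepsilon_\mu(n)/(80\ln^2n)$ on such a device with $O(\ln^4n)$ qubits.

(b) Fix $0<\gamma<\pi^2$. As $\mu\to\infty$, every ZNE protocol with $n\le e^{\gamma\mu}$ shots has error at least $1-o(1)$ on such a device with $O(\mu^4)$ qubits.

**Proof sketch.** If faults arrive as a Poisson process, the response is $\sum_kb_ke^{-s}s^k/k!$, where $s=\lambda\mu$ and $b_k$ is the mean outcome after $k$ faults. We look for a bounded sequence with large $b_0$ whose response is $O(n^{-1/2})$ for all $s\ge\mu$.

If none exists, duality gives a linear extrapolation rule whose Laplace transform is close to $1$ on the disc $|\zeta-1|\le1$ and decays like $e^{-\mu\operatorname{Re}\zeta}$. A Möbius map sends the region between this disc and the imaginary axis to a strip. The maximum principle on that strip produces the expression in (2) and rules out such a transform.

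We then realize the sequence physically. For Theorem 1, a counter in the noise resets a qubit with a bias that depends on the count. For Theorem 2, the observable depends on the number of corrupted Bell pairs. Appendix A.1 gives the full proofs.

**Impact on error mitigation.** On the devices of Theorem 2, PEC reaches error $e^{-\mu/2}$ with $e^{5\mu}$ shots of the same binary measurement. Every ZNE protocol still has worst-case error $1-o(1)$ after $e^{9.8\mu}$ shots. No choice of scale factors, fitting model or learned extrapolator closes this gap.

### 4.3 STRIP-ZNE: An Optimal Extrapolation Rule

STRIP-ZNE draws a new noise scale for each shot and multiplies the outcome by an explicit oscillating weight.

> **Algorithm 1: STRIP-ZNE**
>
> **Require:** fault-rate bound $\mu$ and number of shots $n>e^{\pi^2\mu}$.
>
> 1. Set $\theta=\arccos\big(\pi\sqrt{\mu/\ln n}\big)$, $\ t=\tan\theta$, and $\Gamma=\frac{2\theta}{\pi}\sqrt n\,\varepsilon_\mu(n)$.
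> 2. For $j=1,\dots,n$, independently:
>    - Draw $\varphi$ uniformly from $(0,\theta)$ and set $y=\operatorname{artanh}\big((\tan\varphi)/t\big)$.
>    - Run the device at scale $\lambda=y^2(\coth^2y+t^2)$ and record the outcome $B_j$.
>    - Set $\psi_j=\pi\mu\,(\lambda/y-\coth y)+(y\ln n)/\pi$.
> 3. **Return** $\widehat E=\frac1n\sum_{j=1}^n\Gamma B_j\cos\psi_j$.

**Theorem 3 (Accuracy of STRIP-ZNE).** Under Assumptions 1 and 2, with $w=2\theta/\pi$, Algorithm 1 satisfies

$$
|\mathbb E\widehat E-E(0)|\le(1-w)\,\varepsilon_\mu(n),\qquad
\operatorname{Var}\widehat E\le w^2\varepsilon_\mu(n)^2 .
$$

Its scale factors satisfy $\lambda\ge1$ and $\mathbb E\lambda\le1+(\ln n)/(12\mu)$. Together with Theorem 1, this gives, for all $\mu>0$ and $n\ge8$,

$$
\boxed{\ \frac{\varepsilon_\mu(n)}{80\ln^4n}\ \le\ \mathcal R^{\rm Q}(n,\mu)\ \le\ \mathcal R^{\rm ZNE}(n,\mu)\ \le\ \varepsilon_\mu(n).\ }
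$$

**Proof sketch.** Every response is entire and satisfies $|E(\lambda)|\le e^{\mu(|\lambda|-\operatorname{Re}\lambda)}$. On the strip $0\le\operatorname{Re}\tau\le\pi/2$, define

$$
\Lambda(\tau)=\tau^2(\cot^2\tau-t^2),\qquad q(\tau)=\pi\Big(\cot\tau-\frac{\Lambda(\tau)}\tau\Big).
\tag{3}
$$

The map $\Lambda$ sends the left edge onto the accessible scales $[1,\infty)$ and sends the interior point $\pi/2-\theta$ to $0$. The function $\operatorname{Re}q$ vanishes on the left edge and equals $|\Lambda|-\operatorname{Re}\Lambda$ on the right edge. Multiplying $E(\Lambda(\tau))$ by $e^{-\mu q(\tau)}$ therefore cancels its possible growth exactly. After an exponential tilt, Poisson's formula writes $E(0)$ as a sum of two boundary integrals. The left one is the mean of the estimator, and the right one accounts for its bias. Appendix A.2 gives the full proof.

**Discussion.** Let $n^\star(\epsilon,\mu)$ be the least number of shots that guarantees error $\epsilon$, in either access model. Since $\ell(\mu,\gamma\mu)=\mu\,\ell(1,\gamma)$ is positive for $\gamma>\pi^2$, Theorems 1 and 3 give

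$$
n^\star(\epsilon,\mu)=e^{(\pi^2+o(1))\mu}\qquad(\epsilon\in(0,1)\text{ fixed},\ \mu\to\infty).
$$

Near this threshold, the mean scale factor of STRIP-ZNE is below $2$. For fixed $\mu$ we have $\ell(\mu,L)=L/2-2\sqrt{\mu L}+O_\mu(1)$, and hence

$$
n^\star(\epsilon,\mu)=\epsilon^{-2}\exp\Big(4\sqrt{2\mu\ln(1/\epsilon)}+O_\mu(\ln\ln(1/\epsilon))\Big)\qquad(\epsilon\to0).
\tag{4}
$$

So ZNE achieves the rate $\epsilon^{-2-o(1)}$ at every noise strength, but it cannot achieve $O(\epsilon^{-2})$. The exponential factor in (4) is the least variance amplification, $\kappa_v$ in the notation of [4], that guarantees bias $\epsilon$. Theorem 3 attains it, and averaging an estimator with a smaller factor would contradict Theorem 1.

## 5 Consequences

### 5.1 Unitary Folding

Folding every gate, $U\mapsto U(U^\dagger U)^k$, is commonly modelled as scaling the noise by $2k+1$ [19]. For example, [4] uses the scales $1,3,5$. Let $\mathcal R^{\rm odd}$ be the minimax error of ZNE protocols restricted to odd positive integer scales.

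**Theorem 4 (Folding threshold).** If $\mu<\pi/2$, then $\mathcal R^{\rm odd}(n,\mu)\to0$ as $n\to\infty$. If $\mu\ge\pi/2$, then $\mathcal R^{\rm odd}(n,\mu)=1$ for every $n$.

Other scale factors are therefore necessary once the fault rate reaches $\pi/2$. The proof is in Appendix A.3.

### 5.2 The Hardware Floor in Quantum Federated Learning

Consider $N$ clients and the objective $f=\frac1N\sum_if_i$ on $\mathbb R^d$. Here $f_i(x)$ is the noiseless response of client $i$, and each parameter $x_j$ enters that client's circuit through one Pauli rotation $e^{-ix_jP/2}$. Clients may have different inputs, circuits and noise, subject to Assumptions 1 and 2 at every $x$.

Let $\mathcal F_d(n,\mu)$ be the minimax value of $\mathbb E\|\nabla f(\hat x)\|^2$ over training protocols that use $n$ shots in total. We allow arbitrary communication, including the exchange of quantum states.

**Theorem 5 (Optimal hardware floor).** For all $N,d\ge1$, $\mu>0$ and $n\ge8$,

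$$
\frac{\varepsilon_\mu(n)^2}{6400\ln^8n}\le\mathcal F_d(n,\mu)\le d\,9^d\,\varepsilon_\mu(n)^2 .
$$

If $\gamma<\pi^2$ is fixed and $n\le e^{\gamma\mu}$, then $\mathcal F_d(n,\mu)\ge\frac12-o(1)$ as $\mu\to\infty$.

The theorem determines the dependence on $n$ and $\mu$, and no aggregation rule can improve it. We have not optimized the dependence on $d$. The proof is in Appendix A.4.

## 6 Conclusion

We determined the minimax error of zero-noise extrapolation up to logarithmic factors and gave an explicit rule that attains it. The sampling exponent is $\pi^2$, and neither adaptivity nor collective measurements reduce it.

Our results assume Markovian noise that can be scaled exactly. The scale factors of STRIP-ZNE have a controlled mean but are unbounded. The lower bounds are worst-case statements, so protocols that use calibration data or special circuit structure can do better. It remains open to remove the logarithmic gap and to find the optimal exponent when the noise is partly known.

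# Appendix

## A Complete Proofs

### A.1 Lower Bounds

Fix $\mu>0$ and $L\ge2$. Put $K=\lceil L^2\rceil$, $r=1-1/L$ and $\ell=\ell(\mu,L)$. For a bounded real sequence $a$, write

$$
P_k(s)=e^{-s}s^k/k!,\qquad F_a(s)=\sum_{k\ge0}a_kP_k(s).
$$

Finite sequences are extended by zeros. All measures below are real, signed and finitely supported, and $\|\nu\|$ is the sum of the absolute weights. With $\nu_k=\int P_k\,d\nu$, the Laplace transform of $\nu$ is

$$
\hat\nu(\zeta)=\int e^{-\zeta s}\,d\nu(s)=\sum_{k\ge0}\nu_k(1-\zeta)^k.
\tag{5}
$$

Let $\mathbb D=\{|\zeta-1|\le1\}$ and $\zeta(z)=\pi/(\pi/2-z)$. This map sends $\{\operatorname{Re}z\le0\}$ into $\mathbb D$, sends $\{\operatorname{Re}z<\pi/2\}$ onto the right half-plane, and sends $[0,\pi/2)$ onto $[2,\infty)$.

**Step I: a bound on Laplace transforms.**

**Lemma 1.** Let $\sigma$ be a measure on $[m,\infty)$, where $m>0$. Suppose that $|\hat\sigma|\le A$ on $\mathbb D$ and $\|\sigma\|\le Ae^{L/2}$. Then, for $0\le\operatorname{Re}z<\pi/2$,

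$$
|\hat\sigma(\zeta(z))|\le A\exp\operatorname{Re}\big(Lz/\pi-\pi m\tan z\big).
$$

*Proof.* The function $h(z)=\hat\sigma(\zeta(z))\exp(\pi m\tan z-Lz/\pi)$ is analytic on the closed strip except at $z=\pi/2$. On the strip, $|\hat\sigma(\zeta(z))|\le\|\sigma\|e^{-m\operatorname{Re}\zeta(z)}$. Also, $\pi\tan z-\zeta(z)$ is bounded there, because the poles at $\pi/2$ cancel. Hence $h$ is bounded.

On both edges, $\tan z$ is purely imaginary. On the left edge $\zeta(z)\in\mathbb D$, so $|h|\le A$. On the right edge, $|h|\le\|\sigma\|e^{-L/2}\le A$. The maximum principle for bounded analytic functions allows finitely many exceptional boundary points, so $|h|\le A$ throughout. ∎

**Step II: duality.** Call $\eta>0$ *hidden* if there are numbers $b_0=\eta$ and $b_1,\dots,b_K\in[-1,1]$ such that

$$
|F_b(s)|\le2e^{-L/2}\quad\text{for all }s\ge\mu.
\tag{6}
$$

**Lemma 2.** If $\eta$ is not hidden, there is a measure $\nu$ on $[r\mu,\infty)$ with

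$$
\hat\nu(1)=1,\qquad|\hat\nu-1|\le\eta\ \text{ on }\mathbb D,\qquad\|\nu\|\le\eta e^{L/2}.
$$

*Proof.* Let $\mathcal A$ be the set of infinite sequences with $a_0=\eta$ and $|a_k|\le1$ for $k\ge1$. Suppose that some $a\in\mathcal A$ has $|F_a|\le e^{-L/2}$ on $[r\mu,\infty)$. We have

$$
\sum_kr^ka_kP_k(s)=e^{-(1-r)s}F_a(rs),
$$

and the terms with $k>K$ contribute at most $r^K\le e^{-L}$ in absolute value. Then $b_k=r^ka_k$, $k\le K$, satisfies (6), a contradiction.

The set $\mathcal A$ is compact in the product topology, and each map $a\mapsto F_a(s)$ is continuous. So there are finitely many points $s_j\ge r\mu$ for which the compact convex set $\{(F_a(s_j))_j:a\in\mathcal A\}$ misses the cube of half-width $e^{-L/2}$ centred at $0$. Strict separation gives a measure $\nu$ on these points with

$$
\eta\nu_0-\sum_{k\ge1}|\nu_k|=\min_{a\in\mathcal A}\int F_a\,d\nu>e^{-L/2}\|\nu\|.
$$

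Thus $\nu_0>0$. Normalize so that $\nu_0=1$, and apply (5). ∎

**Step III: hard sequences.**

**Lemma 3.** (a) The number $\eta=e^{-\ell}/(7L^2)$ is hidden.

(b) Fix $0<\gamma<\pi^2$ and let $L=\gamma\mu$. For all large $\mu$, the number $\eta=6(K+1)$ is hidden.

*Proof of (a).* Suppose first that $\mu<1/L$. Taking $\theta=\pi/2-\pi\sqrt{\mu/L}$ in (2) and using $\cot x\le1/x$ gives $\ell\ge L/2-2\sqrt{\mu L}\ge L/2-2$. Hence $\eta\le e^{-L/2}$, and $b=(\eta,0,\dots,0)$ satisfies (6).

Now let $\mu\ge1/L$. Suppose that $\eta$ is not hidden, and take $\nu$ from Lemma 2. The function

$$
\hat\sigma(\zeta)=\hat\nu(\zeta)-\hat\nu(1-r+r\zeta)
$$

is the Laplace transform of a measure on $[r^2\mu,\infty)$ of norm at most $2\eta e^{L/2}$. It is bounded by $2\eta$ on $\mathbb D$, since $\zeta\mapsto1-r+r\zeta$ maps $\mathbb D$ into itself. For $0\le\theta<\pi/2$,

$$
L\theta/\pi-\pi r^2\mu\tan\theta\le r^2\ell+(1-r^2)L/2\le\ell+1.
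$$

Lemma 1 therefore gives $|\hat\sigma|\le2\eta e^{\ell+1}$ on $[2,\infty)$.

Let $\zeta_j=1+r^{-j}$ and $J=\lceil2L\ln L\rceil\le L^2$. Since $\hat\sigma(\zeta_j)=\hat\nu(\zeta_j)-\hat\nu(\zeta_{j-1})$, summing over $1\le j\le J$ yields

$$
|\hat\nu(\zeta_J)-\hat\nu(2)|\le2\eta e^{\ell+1}L^2=2e/7<0.8.
$$

On the other hand, $r^{-J}\ge e^{J/L}\ge L^2$, so $r\mu\zeta_J\ge L/2$ and $|\hat\nu(\zeta_J)|\le\eta$. Also $\hat\nu(2)\ge1-\eta$ and $\eta\le1/28$. The same difference is thus at least $1-2\eta>0.9$, a contradiction.

*Proof of (b).* Suppose that $\eta$ is not hidden, and take $\nu$ from Lemma 2. Then $|\hat\nu|\le2\eta$ on $\mathbb D$. The function $v(z)=\ln|\hat\nu(\zeta(z))/(2\eta)|$ is subharmonic for $z\ne\pi/2$ and nonpositive for $\operatorname{Re}z\le0$. By Lemma 1,

$$
v(z)\le\mu\operatorname{Re}\big(\gamma z/\pi-\pi r\tan z\big)\qquad(0\le\operatorname{Re}z<\pi/2).
$$

As $z=x+iy\to0$, we have $\operatorname{Re}\tan z=\sin2x/(\cos2x+\cosh2y)=x(1+o(1))$. Moreover $\gamma/\pi<\pi$, and $r\to1$ as $\mu\to\infty$. So there are $c>0$ and $0<\delta<1$, depending only on $\gamma$, such that for large $\mu$,

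$$
v(z)\le-c\mu\operatorname{Re}z\qquad(|z|\le\delta,\ \operatorname{Re}z\ge0).
$$

Consider the circle with centre $-\pi/2$ and radius $\sqrt{\pi^2/4+\delta^2}<\pi$. Its points with $\operatorname{Re}z>0$ form an arc of positive length, on which $|z|^2=\delta^2-\pi\operatorname{Re}z<\delta^2$. On the rest of the circle, $v\le0$. The sub-mean inequality gives $v(-\pi/2)\le-c'\mu$, where $c'>0$ depends only on $\gamma$. But $\zeta(-\pi/2)=1$, so $v(-\pi/2)=-\ln(2\eta)=-O(\ln\mu)$. This is a contradiction for large $\mu$. ∎

**Step IV: a two-point bound for adaptive protocols.** The root fidelity of two states is $\|\sqrt{\rho_+}\sqrt{\rho_-}\|_1$. The next lemma is standard.

**Lemma 4.** Suppose that, at every allowed setting, the states returned by two devices have root fidelity at least $\Phi>0$. Then the outputs of any $n$-shot protocol on these devices are at total variation distance $\Delta\le\sqrt{1-\Phi^{2n}}$. If two nonnegative losses, one for each device, sum to at least $2a^2$ at every output, then one expected loss is at least $a^2(1-\Delta)$.

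*Proof.* Fix unit vectors $\phi_\pm$ with inner product $\Phi$. At each setting, Uhlmann's theorem gives purifications of the returned states with inner product $\Phi'\ge\Phi$. Tensor them with unit vectors of inner product $\Phi/\Phi'$. The resulting pair has the same Gram matrix as $\phi_\pm$, so it is the image of $\phi_\pm$ under an isometry.

Each shot can therefore be simulated from one copy of $\phi_\pm$ by a channel that does not depend on the sign. The whole protocol becomes a measurement of $\phi_\pm^{\otimes n}$, and these states have trace distance $\sqrt{1-\Phi^{2n}}$. For the last claim, integrate the sum of the losses against the minimum of the two output laws, which has mass $1-\Delta$. ∎

The squared errors for targets $\pm a$ satisfy $(x-a)^2+(x+a)^2\ge2a^2$, so the lemma applies to them.

**Step V: proof of Theorem 1.** For part (a), take $L=\ln n$. For part (b), take $L=\gamma\mu$. In both cases $n\le e^L$. Let $b$ be the sequence given by the corresponding part of Lemma 3, and set

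$$
p=\frac1{K+1},\qquad c_k=\frac{p\,b_k}6 .
$$

Then $0<c_0\le1$, and $|c_k|\le p/6$ for $k\ge1$. Put $u_j=(1-p)^{-j}$ and define

$$
h_0=\frac{c_1}p,\qquad h_j=h_{j-1}+\frac{u_j(c_{j+1}-c_j)}p\quad(1\le j\le K).
$$

Summation by parts gives $ph_j=u_jc_{j+1}-\sum_{i=1}^j(u_i-u_{i-1})c_i$. Since $u_j\le(1+1/K)^K\le e$, we have $|h_j|\le2e/6<1$.

Work on $\mathbb C^2\otimes\mathbb C^{K+1}$, a qubit and a counter. Let $X,Y,Z$ be the Pauli matrices and $\Pi_j=|j\rangle\langle j|$. Define the channels

$$
\mathcal E_\pm(\xi)=\sum_{j=0}^K\operatorname{Tr}\big[(I\otimes\Pi_j)\xi\big]\Big(p\,\frac{I\pm h_jZ}2\otimes\Pi_0+(1-p)\,\frac I2\otimes\Pi_{\min(j+1,K)}\Big).
$$

Each device has one layer, with Hamiltonian $0$ and dissipator $\mu(\mathcal E_\pm-\mathrm{id})$. Its jump operators are $\sqrt\mu$ times the Kraus operators of $\mathcal E_\pm$, so its fault rate is $\mu$. The observable is $Z\otimes I$. The inputs are the pure states

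$$
\rho_\pm=\tfrac12\Big(I+\sqrt{1-c_0^2}\,X\pm c_0Z\Big)\otimes\Pi_0,
$$

so the targets are $\pm c_0$. With $s=\lambda\mu$, the outputs are $\sum_kP_k(s)\,\mathcal E_\pm^k(\rho_\pm)$.

Let $J_k$ be the counter value after $k$ applications of the channel. Its law does not depend on the sign. We have $J_k\le\min(k,K)$, and $\Pr(J_k\ge j)=(1-p)^j$ for $1\le j\le\min(k,K)$. Hence

$$
\operatorname{Tr}\big[(Z\otimes I)\mathcal E_\pm^{k+1}(\rho_\pm)\big]
=\pm p\,\mathbb E h_{J_k}
=\pm\Big(c_1+\sum_{j=1}^{\min(k,K)}(c_{j+1}-c_j)\Big)=\pm c_{k+1}.
$$

The two outputs are thus block diagonal in the counter, and they agree in every block $j\ge1$. Their blocks at $j=0$ are

$$
S_\pm=\tfrac12\Big(uI+e^{-s}\sqrt{1-c_0^2}\,X\pm F_c(s)Z\Big),\qquad u=e^{-s}+p(1-e^{-s})\ge p.
$$

For positive semidefinite $2\times2$ matrices, $\|\sqrt{S_+}\sqrt{S_-}\|_1^2=\operatorname{Tr}S_+S_-+2\sqrt{\det S_+\det S_-}$. Here this equals $u^2-F_c(s)^2$. By (6), for every $\lambda\ge1$ the root fidelity of the outputs is

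$$
1-u+\sqrt{u^2-F_c(s)^2}\ \ge\ 1-\frac{F_c(s)^2}u\ \ge\ 1-\frac{pe^{-L}}9 .
$$

Lemma 4 gives $\Delta\le\sqrt{2p}/3\le1/4$ and $\mathcal R^{\rm Q}\ge c_0\sqrt{1-\Delta}$.

In part (a), $K+1\le\frac32L^2$, so $c_0\ge\varepsilon_\mu(n)/(63L^4)$ and the bound follows. In part (b), $c_0=1$, so the ideal outputs are orthogonal, and $\Delta=O(1/L)$. ∎

*Remark.* The dissipator can be split into any number of identical layers, and the output then depends only on the total amplification. Theorem 1 therefore also holds when each layer is given its own scale factor.

**Step VI: proof of Theorem 2.** In part (a) we may assume $\mu\le\ln n$. Otherwise, replacing $\mu$ by $\ln n$ shrinks the class of devices and keeps $\varepsilon_\mu(n)=1$. Choose $L$, $\eta$ and $b$ as in Step V, and put $M=64K^2$. Then $\mu\le M$ in part (a), and also in part (b) for large $\mu$.

Prepare $M$ Bell pairs. On each of the $2M$ qubits, use the jump operators $\sqrt{\mu/(6M)}\,P$ for $P\in\{X,Y,Z\}$. The fault rate is $\mu$. With $s=\lambda\mu$, each pair moves to each other Bell state at rate $s/(3M)$. So the pairs end up corrupted independently, each with probability

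$$
g=\tfrac34\big(1-e^{-4s/(3M)}\big).
$$

Let $Q_k$ be the projector onto the states with exactly $k$ corrupted pairs, and let $A=\max(8,\eta)$. The two devices have observables

$$
O_\pm=\pm\frac1A\sum_{k=0}^K\frac{b_k}{\prod_{i=0}^{k-1}(1-i/M)}\,Q_k .
$$

The product is $1$ for $k=0$ and at least $1-K^2/(2M)\ge\frac12$ otherwise, so $\|O_\pm\|\le1$. The targets are $\pm\eta/A$. Setting $u=Mg/(1-g)$ and substituting the binomial probabilities gives

$$
E_\pm(\lambda)=\pm A^{-1}(1+u/M)^{-M}e^uF_b(u).
$$

We claim that $u\ge\mu$ whenever $\lambda\ge1$. Since $u$ increases with $\lambda$, it suffices to take $\lambda=1$. With $v=4\mu/(3M)\le2$, we have $u/M=3(e^v-1)/(e^v+3)$. The claim is then equivalent to $(4-v)e^v\ge4+3v$, which follows from $e^v\ge1+v+v^2/2$.

There are now two cases.

- If $u\le8K$, then $(1+u/M)^{-M}e^u\le e^{u^2/(2M)}\le2$. By (6), $|E_\pm|\le4e^{-L/2}/A$.
- If $u>8K$, then $Mg=u/(1+u/M)\ge4K$. The Chernoff bound gives $|E_\pm|\le\Pr(\mathrm{Bin}(M,g)\le K)\le e^{-Mg/8}\le e^{-K/2}\le e^{-L}$.

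Binary outcomes with means $\pm E$ have root fidelity $\sqrt{1-E^2}$. Lemma 4 therefore gives $\Delta\le\max(4/A,e^{-L/2})\le\frac12$, and the error on one device is at least $(\eta/A)\sqrt{1-\Delta}$.

In part (a), $A=8$, and this is at least $\varepsilon_\mu(n)/(56\sqrt2\,L^2)\ge\varepsilon_\mu(n)/(80L^2)$. In part (b), $A=\eta\to\infty$, so it is $1-o(1)$. ∎

### A.2 Analysis of STRIP-ZNE

**Step I: growth of the response at complex scales.**

**Lemma 5.** Under Assumption 1, $E$ is entire and

$$
|E(\lambda)|\le e^{\mu(|\lambda|-\operatorname{Re}\lambda)}\qquad(\lambda\in\mathbb C).
\tag{7}
$$

*Proof.* Each layer is a matrix exponential of an affine function of $\lambda$, so $E$ is entire. Fix a layer, drop its index, and choose $\omega$ with $\omega^2=\lambda$. For $h>0$, define

$$
A_0=I-h\big(iH+\tfrac\lambda2G\big),\quad B_0=I-h\big(iH+\tfrac{\bar\lambda}2G\big),\quad A_k=\sqrt h\,\omega V_k,\quad B_k=\sqrt h\,\bar\omega V_k\quad(k\ge1).
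$$

The map $\Psi_h(\xi)=\sum_{k\ge0}A_k\xi B_k^\dagger$ equals $\mathrm{id}+h(-i[H,\cdot]+\lambda\mathcal L)+O(h^2)$. Both $\sum_kA_k^\dagger A_k$ and $\sum_kB_k^\dagger B_k$ equal $I+h(|\lambda|-\operatorname{Re}\lambda)G+O(h^2)$.

Let $\mathbf A=\sum_kA_k\otimes|k\rangle$ and $\mathbf B=\sum_kB_k\otimes|k\rangle$. Then $\Psi_h(\xi)$ is a partial trace of $\mathbf A\xi\mathbf B^\dagger$, so

$$
\|\Psi_h\|_{1\to1}\le\|\mathbf A\|\,\|\mathbf B\|\le1+h(|\lambda|-\operatorname{Re}\lambda)\|G\|+O(h^2).
$$

The layer is the limit of $(\Psi_{1/m})^m$ as $m\to\infty$. Its induced trace norm is therefore at most $e^{(|\lambda|-\operatorname{Re}\lambda)\|G\|}$. Multiplying over the layers proves (7). ∎

**Step II: the change of variables.** Let $\mathbb S=\{0\le\operatorname{Re}\tau\le\pi/2\}$ and $\tau_0=\pi/2-\theta$.

**Lemma 6.** The functions $\Lambda$ and $q$ in (3) are analytic on $\mathbb S$ and have the following properties.

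1. $\Lambda(\tau_0)=0$ and $q(\tau_0)=\pi t$.
2. On the left edge, $\Lambda(iy)=y^2(\coth^2y+t^2)\ge1$ and $q(iy)=i\pi\big(\Lambda(iy)/y-\coth y\big)$.
3. On the right edge, $\operatorname{Re}q=|\Lambda|-\operatorname{Re}\Lambda$.
4. Both $\operatorname{Re}q$ and $|\Lambda|-\operatorname{Re}\Lambda$ are bounded on $\mathbb S$.

*Proof.* The only possible singularity in $\mathbb S$ is at $0$. It is removable because $\tau\cot\tau=1+O(\tau^2)$. Property 1 follows from $\cot\tau_0=t$. Property 2 follows from $\cot(iy)=-i\coth y$ and $y\coth y\ge1$.

For $\tau=\pi/2+iy$, we have $\cot\tau=-i\tanh y$. Hence $\Lambda=-c\tau^2$, where $c=\tanh^2y+t^2>0$. This gives

$$
|\Lambda|-\operatorname{Re}\Lambda=c\big(|\tau|^2+\operatorname{Re}(\tau^2)\big)=2c(\operatorname{Re}\tau)^2=\frac{\pi^2c}2=\pi c\operatorname{Re}\tau=\operatorname{Re}q,
$$

which is property 3.

Finally, for $\tau=x+iy\in\mathbb S$ and $|y|\to\infty$, we have $\cot\tau=-i\operatorname{sgn}y+O(e^{-2|y|})$. So $|\Lambda|-\operatorname{Re}\Lambda=2(1+t^2)x^2+o(1)$ and $\operatorname{Re}q=\pi(1+t^2)x+o(1)$, uniformly in $x$. This proves property 4. ∎

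**Step III: proof of Theorem 3.** Write $L=\ln n$ and $\varepsilon=\varepsilon_\mu(n)=e^{\pi\mu t-L\theta/\pi}$. Define

$$
g(\tau)=\varepsilon\,E(\Lambda(\tau))\exp\Big(-\mu q(\tau)+\frac L\pi\Big(\frac\pi2-\tau\Big)\Big).
$$

By Lemmas 5 and 6, $g$ is bounded and analytic on $\mathbb S$, and

$$
g(\tau_0)=E(0),\qquad|g(\pi/2+iy)|\le\varepsilon,\qquad g(iy)=\varepsilon\sqrt n\,E(\Lambda(iy))\,e^{-i\psi(y)}.
$$

Here $\psi(y)=\pi\mu(\Lambda(iy)/y-\coth y)+Ly/\pi$ is the phase used in Algorithm 1. It is odd in $y$, while $\Lambda(iy)$ is even.

The map $\tau\mapsto\cot\tau$ sends the interior of $\mathbb S$ conformally onto the right half-plane, and it sends $\tau_0$ to $t$. Harmonic measure at $t$ is the law of $-it\cot\varphi$, with $\varphi$ uniform on $(-\pi/2,\pi/2)$. The point $iy$ of the left edge corresponds to $\tan\varphi=t\tanh y$. So the left edge is the range $|\varphi|<\theta$ and has harmonic measure $w=2\theta/\pi$. Conditioned on this edge, $|y|$ has the law sampled in Algorithm 1.

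Poisson's formula expresses $g(\tau_0)$ as the mean of $g$ under harmonic measure. The left edge contributes

$$
w\,\varepsilon\sqrt n\ \mathbb E\big[E(\Lambda(iy))\cos\psi(y)\big]=\mathbb E\widehat E.
$$

The right edge contributes at most $(1-w)\varepsilon$ in absolute value. This proves the bias bound.

The $n$ summands of $\widehat E$ are independent and bounded by $\Gamma$, so $\operatorname{Var}\widehat E\le\Gamma^2/n=w^2\varepsilon^2$. The mean squared error is at most $\big((1-w)^2+w^2\big)\varepsilon^2\le\varepsilon^2$. When $n\le e^{\pi^2\mu}$, the constant answer $0$ has error at most $1=\varepsilon_\mu(n)$.

It remains to bound the mean scale factor. Poisson's formula on a strip also holds for harmonic polynomials. The polynomial $\operatorname{Re}\big[(\pi/2-\tau)^3\big]$ vanishes on the right edge, so

$$
\theta^3=w\Big(\frac{\pi^3}8-\frac{3\pi}2\,\mathbb Ey^2\Big),\qquad\text{that is,}\qquad\mathbb Ey^2=\frac{\pi^2/4-\theta^2}3\le\frac{\pi^2}{12}.
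$$

Since $y^2\coth^2y\le1+y^2$ and $1+t^2=L/(\pi^2\mu)$, we obtain $\mathbb E\lambda\le1+(1+t^2)\mathbb Ey^2\le1+L/(12\mu)$. ∎

### A.3 Proof of Theorem 4

**The case $\mu\ge\pi/2$.** On $\mathbb C^4$, take the single jump operator $\sqrt{\pi/2}\,S$, where $S$ is the cyclic shift. Let $O=\operatorname{diag}(1,0,-1,0)$. The inputs $|0\rangle$ and $|2\rangle$ give the responses

$$
E_\pm(\lambda)=\pm\sum_kP_k(\pi\lambda/2)\cos(\pi k/2)=\pm e^{-\pi\lambda/2}\cos(\pi\lambda/2).
$$

Both vanish at every odd integer, while $E_\pm(0)=\pm1$. Lemma 4 with $\Phi=1$ gives $\mathcal R^{\rm odd}=1$.

**The case $\mu<\pi/2$.** Let $\mathcal C$ be the set of entire functions that are real on $\mathbb R$ and satisfy (7). It is convex and symmetric. By Montel's theorem, it is compact under locally uniform convergence.

We use Carlson's theorem: an entire function of exponential type that is $O(e^{c|y|})$ on the imaginary axis for some $c<\pi$, and that vanishes at all nonnegative integers, is identically zero. For $E\in\mathcal C$, the function $z\mapsto E(1+2z)$ satisfies the growth conditions with $c=2\mu$. So the only member of $\mathcal C$ that vanishes at all odd positive integers is $0$. By compactness, for every $\epsilon>0$ there is a $J$ such that

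$$
E\in\mathcal C,\quad\max_{0\le j\le J}|E(2j+1)|\le1/J\quad\Longrightarrow\quad|E(0)|\le\epsilon.
\tag{8}
$$

Divide the shots evenly among these $J+1$ scales. Choose any $\widetilde E\in\mathcal C$ within $1/J$ of all the empirical means and output $\widetilde E(0)$. Output $0$ if there is none.

By Hoeffding's inequality, the true response $E$ is such a function with probability tending to $1$, uniformly over devices. On this event, (8) applied to $(\widetilde E-E)/2$ shows that the error is at most $2\epsilon$. The error never exceeds $2$, so $\limsup_n\mathcal R^{\rm odd}(n,\mu)\le2\epsilon$. ∎

### A.4 Proof of Theorem 5

**Upper bound.** The objective $f$ is a trigonometric polynomial with frequencies $k\in\{-1,0,1\}^d$ and $|f|\le1$. The parameter-shift identity $\partial_jf(x)=\frac12[f(x+\frac\pi2e_j)-f(x-\frac\pi2e_j)]$ gives $\|\nabla f\|^2\le d$. This settles the case $n\le e^{\pi^2\mu}$.

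Otherwise, run Algorithm 1, assigning each shot to a uniformly random client and a uniformly random point $x^{(j)}\in[0,2\pi]^d$. Estimate the Fourier coefficient of $f$ at $k$ by

$$
\frac1n\sum_{j=1}^n\Gamma B_j\cos\psi_j\ e^{-ik\cdot x^{(j)}}.
$$

The bias bound of Theorem 3 holds for every client and every point, and each summand has modulus at most $\Gamma$. So the error $\delta_k$ of this estimate satisfies $\mathbb E|\delta_k|^2\le\varepsilon_\mu(n)^2$.

The estimated polynomial is real. Let $\hat x$ be a minimizer of it. Its gradient vanishes at $\hat x$, so $\|\nabla f(\hat x)\|\le\sqrt d\sum_k|\delta_k|$. There are $3^d$ terms, and Minkowski's inequality gives the upper bound.

**Lower bound.** Give every client the same device from Step V of Appendix A.1. Append the rotation $e^{-ix_1Y/2}$ on the qubit, and use the observable $X\otimes I$. The other parameters rotate a spare qubit. These rotations do not depend on the sign, so the bound $\Delta\le\sqrt{2p}/3$ still holds for any protocol with $n$ shots in total.

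With $\sin\phi=c_0$, the two objectives are $f_\pm(x)=\cos(x_1\mp\phi)$. If $c_0\le1/\sqrt2$, then for every $x$,

$$
\|\nabla f_+(x)\|^2+\|\nabla f_-(x)\|^2=1-\cos2x_1\cos2\phi\ge2c_0^2 .
$$

Lemma 4 gives $\mathcal F_d(n,\mu)\ge c_0^2(1-\Delta)$. The sequence used for Theorem 1(a) yields the stated lower bound.

For the last claim, take the sequence $c$ used for Theorem 1(b) and multiply it by $1/\sqrt2$. The bounds on $h_j$ and $\Delta$ in Step V remain valid, and now $c_0^2=\frac12$. Hence $\mathcal F_d(n,\mu)\ge\frac12-o(1)$. ∎
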